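\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,url,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\k}{\kappa}
\newcommand{\f}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\phin}[1]{\nrm{#1}_{\Phi,w}}
\newcommand{\psin}[1]{\nrm{#1}_{\Psi,w}}
\newcommand{\thn}[2]{\nrm{#1}_{\Psi,w,#2}}

\title{A Thinned Linear Programming Inequality with Applications to
Transportation and Concentration of Measure}
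\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich's linear programming inequality bounds the transportation
norm of a signed measure on a weighted Hamming space by the variations
of its tail marginals. We show that the tails can be replaced by sparse
random subsets, at a rate governed by a combinatorial dimension $d$ of
the support. For binary words, $d$ is at most the VC dimension. The
original inequality is the limit of no thinning. For words of length
$n$, the worst-case loss drops from $n$ to $O(d\log(2n/d))$, and we
prove that no norm of $L_1$ type does better.
\end{abstract}

\section{Introduction}
\subsection{Background}
Kontorovich \cite{kont06}, extending his work with Ramanan
\cite{kontram}, proved that
\begin{equation}\label{eq:old}
\phin{\k}\le\psin{\k}
\end{equation}
for every signed measure $\k$ on $\X^n$. The left side is the value of
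a linear program over the Lipschitz functions of a weighted Hamming
metric. The right side is a weighted sum of the variations of the
marginals of $\k$ on the tails $\{i,\dots,n\}$. For a difference of
probability measures, (\ref{eq:old}) also follows from Goldstein's
maximal coupling \cite{goldstein}; see \cite{cckr,kontrag} for the
coupling approach to the resulting concentration bounds.

With unit weights, the two sides of (\ref{eq:old}) can differ by a
factor of $n$. Khot and Naor \cite{khotnaor} showed that a loss of this
order is unavoidable for norms of $L_1$ type if $\k$ is unrestricted.
For differences of $s$-point measures, Andoni, Indyk and Krauthgamer
\cite{aik} obtained a norm with loss $O(\log s\log n)$. On the cube,
their method amounts to sampling coordinates at geometrically
increasing rates, an idea that we borrow. The smaller losses in the
published work known to us are of a different kind. They hold only with
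high probability \cite{bdirw}, or they use a tree or edge lengths fitted
to the data, as in the $O(\log s)$ bound of \cite{charikar,frt} and the
$\tilde O(\log s)$ bounds of \cite{cjlw,jwz}.

Here we keep the form of (\ref{eq:old}): the bound is a fixed linear
combination of variations of marginals. Theorem~\ref{thm:main} gives a
family of inequalities that has (\ref{eq:old}) as its limiting case.
Compared with \cite{aik}, it replaces $\log s$ by a dimension
$d\le\log_2s$, replaces $\log n$ by $\log(2n/d)$, and allows arbitrary
weights. For a class of VC dimension $d$ with about $(n/d)^d$ words,
this removes a full factor of $\log n$. Section~\ref{sec:sharp} shows
that the dependence on $d$ is correct for every binary class and that
the total loss is optimal. In particular, it determines the order of
the least distortion of a linear $L_1$ embedding of sparse measures on
the cube.

The factor $\log s$ in \cite{aik} comes from asking one random sample to
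locate all words of the support at once. We ask only that it locate each
fixed word with exponentially small failure probability, and we repair
the failures at later scales by averaging and clipping. The estimator at
a single scale comes from learning theory \cite{hlw,acsz}.

\subsection{Notational conventions}
The alphabet $\X$ is finite and $[n]=\{1,\dots,n\}$. For $x\in\X^n$ and
$A\subset[n]$, the restriction $x_A$ is regarded as a function on $A$,
so that it records $A$ as well as the symbols. We abbreviate
$(x_i,\dots,x_j)$ to $x_i^j$. We write $(z)_+=\max(z,0)$, $\delta_x$ for
a unit point mass, and $\nrm{\cdot}_1$ for the sum of absolute values.
For weights $w\in(0,\infty)^n$ we put
\[
W_i=w_1+\dots+w_i,\qquad W_0=0,\qquad W=W_n,\qquad N=\max_i W_i/w_i .
\]
If the weights are nondecreasing, which can be arranged by permuting
coordinates, then $N\le n$.

\section{Thinned linear programming inequality}
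Fix $\X$, $n$ and $w$. The first four definitions restate those of
\cite{kont06} in a form suited to thinning.
\begin{enumerate}
\item $K_n$ is the space of real functions on $\X^n$, with
$\iprod{\k}{\f}=\sum_x\k(x)\f(x)$. Lipschitz constants refer to
$d_w(x,y)=\sum_iw_i\pred{x_i\ne y_i}$.

\item $\Phi_{w,n}$ consists of the $1$-Lipschitz functions
$\f:\X^n\to[0,W]$, and
\[
\phin{\k}=\max_{\f\in\Phi_{w,n}}|\iprod{\k}{\f}| .
\]

\item The \emph{marginal} of $\k$ on $A\subset[n]$ is
$\k_A(z)=\sum_{x:\,x_A=z}\k(x)$, $z\in\X^A$. Thus $\k_\emptyset$ is the
total mass.

\item The \emph{tail} at $r\ge0$ is $T(r)=\{i:W_i>r\}$, and
\[
\Psi_w(\k)=\sum_{i=1}^nw_i\sum_z\big(\k_{\{i,\dots,n\}}(z)\big)_+
=\int_0^W\sum_z\big(\k_{T(r)}(z)\big)_+\,dr .
\]
The associated norm is $\psin{\k}=\max\{\Psi_w(\k),\Psi_w(-\k)\}$.

\item Let $\tau_1,\dots,\tau_n$ be independent exponential variables
with rates $w_1,\dots,w_n$. The \emph{sample} at time $t$ is
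$A^t=\{i:\tau_i\le t\}$. For $\lambda\ge1$ and $r>0$, the
\emph{thinned tail} is
\[
T_\lambda(r)=T(r)\cap A^{\lambda/r}.
\]
It retains each $i\in T(r)$ independently with probability
$1-e^{-\lambda w_i/r}$.

\item The \emph{thinned functional} is
\[
\Psi_w^\lambda(\k)=\int_0^W\E\sum_z\big(\k_{T_\lambda(r)}(z)\big)_+\,dr ,
\]
and $\thn{\k}{\lambda}=\max\{\Psi^\lambda_w(\k),\Psi^\lambda_w(-\k)\}$.

\item A \emph{predictor} $h$ assigns to each partial word $z\in\X^B$,
$B\subset[n]$, a word $h(z)\in\X^n$ extending it. The
\emph{leave-one-out dimension} $\dim C$ of $C\subset\X^n$ is the least
$d\ge0$ for which some predictor satisfies
\begin{equation}\label{eq:loo}
\#\{i\in A:\ h(x_{A\setminus\{i\}})_i\ne x_i\}\le d
\qquad\text{for all }x\in C,\ A\subset[n].
\end{equation}
\end{enumerate}

\begin{rem}
Since $(z)_+=(|z|+z)/2$,
\begin{equation}\label{eq:l1}
\thn{\k}{\lambda}=\frac W2|\k_\emptyset|
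+\frac12\int_0^W\E\nrm{\k_{T_\lambda(r)}}_1dr .
\end{equation}
The quantity $\nrm{\k_A}_1$ is nondecreasing in $A$. Hence the integrand
is nonincreasing in $r$, and $\thn{\k}{\lambda}$ increases to
$\psin{\k}$ as $\lambda\to\infty$.

The dimension in (\ref{eq:loo}) is the out-degree parameter of the
one-inclusion method \cite{hlw}. It does not increase on passing to a
subset of $C$ or on deleting coordinates. It is at most
$\min\{n,\log_2|C|\}$, and for binary words it is at most the VC
dimension (Lemma~\ref{lem:dim}).
\end{rem}

To state our main result, put
\[
\eps(d,\lambda)=\frac{12d+32\ln(9\lambda)}{\lambda},
\qquad
L(N,\lambda)=\int_0^N\min\{1,\lambda/u\}\,du .
\]
Thus $L(N,\lambda)=\lambda\ln(eN/\lambda)$ for $\lambda\le N$, and
$L(N,\lambda)=N$ otherwise.

\begin{thm}\label{thm:main}
Let $w\in(0,\infty)^n$, $\lambda\ge1$ and $\k\in K_n$, and let
$d\ge\dim\supp\k$. Then
\begin{equation}\label{eq:main}
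\phin{\k}\le\big(1+\eps(d,\lambda)\big)\thn{\k}{\lambda},
\end{equation}
and
\begin{equation}\label{eq:reverse}
\thn{\k}{\lambda}\le\min\big\{\psin{\k},\ L(N,\lambda)\phin{\k}\big\}.
\end{equation}
\end{thm}

\begin{rem}
Letting $\lambda\to\infty$ in (\ref{eq:main}) gives (\ref{eq:old}) for
every $\k$, with constant $1$. When $|\X|\ge2$, the worst-case loss in
(\ref{eq:old}) is exactly $N$: if $x,y$ differ only at $i$, the two
norms of $\delta_x-\delta_y$ are $w_i$ and $W_i$. For $1\le d\le N$, the
choice $\lambda=d$ gives instead
\begin{equation}\label{eq:twosided}
\phin{\k}\le84\thn{\k}{d}\le84\,d\ln(eN/d)\phin{\k}.
\end{equation}
The choice $\lambda=1$ gives one norm with loss $O(d\ln(eN))$
simultaneously for all $d\ge1$.

Reordering the coordinates in (\ref{eq:old}) cannot produce this gain.
Take $w_i\equiv1$ and $\k=\delta_0-\frac1n\sum_i\delta_{e_i}$ on
$\{0,1\}^n$, where $e_i$ are the unit vectors. Then $\phin{\k}=1$, and
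$\psin{\k}=(n+1)/2$ in every order. The support has VC dimension $1$,
so the upper bound in (\ref{eq:twosided}) is $O(\log n)$.
\end{rem}

We need three lemmas. The first collects known facts. Recall that the VC
dimension of $C\subset\{0,1\}^n$ is the largest size of a set $A$ with
$\{x_A:x\in C\}=\{0,1\}^A$.

\begin{lem}\label{lem:dim}
For nonempty $C\subset\X^n$ we have $\dim C\le\min\{n,\log_2|C|\}$. If
$\X=\{0,1\}$, then $\dim C$ is at most the VC dimension of $C$.
\end{lem}
\begin{proof}
The bound $n$ is trivial. The guesses occurring in (\ref{eq:loo}) can be
chosen separately for each $A$, so fix $A$ and let $U=\{x_A:x\in C\}$.
Call two points neighbors in direction $i$ if they differ only at $i$.

Every nonempty $U'\subset U$ has a point with neighbors in $U'$ in at
most $\log_2|U'|$ directions. To see this when $|U'|>1$, split $U'$
according to a nonconstant coordinate and apply induction to the
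smallest nonempty part. Now remove such points from $U$ one at a time.
Given $x_{A\setminus\{i\}}$, guess according to its last-removed
extension in $U$. The guess is wrong only if $x_A$ had a neighbor in
direction $i$ at the time of its removal. This proves the bound
$\log_2|C|$.

In the binary case, the neighbor graph on $U$ has an orientation whose
out-degrees are at most the VC dimension \cite{hlw,haussler}. If
$x_{A\setminus\{i\}}$ has two extensions in $U$, guess the head of the
edge joining them; otherwise guess the only extension.
\end{proof}

An \emph{estimator on $T\subset[n]$} is a real function $F(A,x)$ of
$A\subset[n]$ and $x\in\X^n$ such that $F(A,\cdot)$ depends only on
$x_{A\cap T}$. The next lemma is a continuous-time version of the
forward and backward martingale argument of Aden-Ali, Cherapanamjeri,
Shetty and Zhivotovskiy \cite{acsz}.

\begin{lem}\label{lem:learn}
Let $\dim C\le d$ and $t>0$, and let $u:\X^n\to\RR$ be $1$-Lipschitz and
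depend only on the coordinates in $T$. There is an estimator $H$ on $T$
with
\[
\E\exp\Big(\frac t8\,|u(x)-H(A^t,x)|\Big)\le2^{d/2},\qquad x\in C .
\]
\end{lem}
\begin{proof}
Let $h$ satisfy (\ref{eq:loo}), put $B_s=A^s\cap T$, and define
\[
H(A,x)=\E\Big[\frac2t\int_{t/2}^tu\big(h(x_{B_s})\big)\,ds\ \Big|\ A^t=A\Big].
\]
This is an estimator on $T$, because $B_s\subset A^t\cap T$ for
$s\le t$. Fix $x\in C$ and set
\[
\ell_s=\sum_{i\in T}w_i\pred{h(x_{B_s})_i\ne x_i},
\qquad I=\int_{t/2}^t\ell_s\,ds .
\]
We have $|u(x)-u(h(x_{B_s}))|\le\ell_s$. By Jensen's inequality it is
therefore enough to prove $\E e^{I/4}\le2^{d/2}$.

Call a jump of $(B_s)$ from $B$ to $B\cup\{i\}$ a mistake if
$h(x_B)_i\ne x_i$, and let $M$ count the mistakes during $[t/2,t]$. We
use the following standard identity \cite{bremaud}: if a counting
process on a bounded interval has bounded intensity $\gamma_s$ and total
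count $M$, then
\begin{equation}\label{eq:count}
\E\Big[c^M\exp\Big(-(c-1)\int\gamma_s\,ds\Big)\Big]=1,\qquad c>0 .
\end{equation}

In forward time, each $i\in T\setminus B_s$ enters at rate $w_i$. Since
$h(x_B)$ extends $x_B$, mistakes have intensity $\ell_s$. Taking
$c=1/2$ gives $\E[2^{-M}e^{I/2}]=1$.

In backward time, $(B_s)$ is again a Markov chain with independent
coordinates, and each $i\in B_s$ leaves at rate
\[
\frac{w_ie^{-w_is}}{1-e^{-w_is}}\le\frac1s .
\]
By (\ref{eq:loo}) with $A=B_s$, at most $d$ of the possible departures
are mistakes. The backward intensity is thus at most $d/s$, and its
integral is at most $d\ln2$. Taking $c=2$ in (\ref{eq:count}) gives
$\E2^M\le2^d$. By Cauchy--Schwarz,
\[
\E e^{I/4}\le\big(\E[2^{-M}e^{I/2}]\big)^{1/2}\big(\E2^M\big)^{1/2}
\le2^{d/2}.\qedhere
\]
\end{proof}

The third lemma shows that averaging over subsamples improves an
exponential moment in proportion to the sampling time.

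\begin{lem}\label{lem:avg}
Let $t>0$, let $m\ge1$ be an integer, and put $b=1+1/m$. There is a
Markov kernel $Q$ on the subsets of $[n]$, with $Q(A,B)=0$ unless
$B\subset A$, such that every real set function $G$ satisfies
\[
\E\,(QG)(A^{bt})=\E\,G(A^t),\qquad
\E\,e^{b\,(QG)(A^{bt})}\le\big(\E\,e^{G(A^t)}\big)^b .
\]
\end{lem}
\begin{proof}
Take independent copies $B_0,\dots,B_m$ of $A^{t/m}$. Their union $U$
has the law of $A^{bt}$, and $U_l=\bigcup_{k\ne l}B_k$ has the law of
$A^t$. Define
\[
(QG)(A)=\E\Big[\frac1{m+1}\sum_{l=0}^mG(U_l)\ \Big|\ U=A\Big].
\]
The first identity is immediate. The Loomis--Whitney inequality for
product measures \cite{finner} says that
$\E\prod_{l=0}^mY_l^{1/m}\le\prod_{l=0}^m(\E Y_l)^{1/m}$ whenever
$Y_l\ge0$ is a function of $(B_k)_{k\ne l}$. Since $b/(m+1)=1/m$, this
and Jensen's inequality give
\[
\E\,e^{b\,(QG)(U)}\le\E\prod_{l=0}^me^{G(U_l)/m}
\le\big(\E\,e^{G(A^t)}\big)^{(m+1)/m}.\qedhere
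\]
\end{proof}

Theorem~\ref{thm:main} will follow from an exact expansion of Lipschitz
functions. Its terms are bounded for every sample, although the
estimators of Lemma~\ref{lem:learn} are accurate only with high
probability.

\begin{thm}\label{thm:decomp}
Let $\dim C\le d$ and $\lambda\ge1$, and let $m\ge1$ be an integer. Put
$b=1+1/m$, $Z=(m+1)2^{d/2}$, and
\[
r_j=Wb^{-j},\qquad t_j=\frac{\lambda}{r_j},\qquad
c_j=\frac{r_j}{2m}\Big(1+\frac{16\ln(eZ)}{\lambda}\Big).
\]
For every $\f\in\Phi_{w,n}$ there are estimators $g_j$ on $T(r_j)$,
$j\ge1$, such that $|g_j|\le c_j$ everywhere and
\begin{equation}\label{eq:decomp}
\f(x)=\frac W2+\sum_{j\ge1}\E\,g_j(A^{t_j},x),\qquad x\in C .
\end{equation}
\end{thm}
\begin{proof}
Write $\theta_j=t_j/8$ and $\sigma=m^{-1}\ln(eZ)$. Then
$\theta_j=b\theta_{j-1}$ and
\begin{equation}\label{eq:cj}
c_j=\frac{r_{j-1}-r_j}{2}+\frac{\sigma}{\theta_j}.
\end{equation}

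For $j\ge1$, let $k$ be such that $T(r_j)=\{k+1,\dots,n\}$, and put
\[
u_j(x)=\frac{W_k}{2}+\min_{y\in\X^k}\f(y\,x_{k+1}^n).
\]
This function is $1$-Lipschitz, depends only on the coordinates in
$T(r_j)$, and satisfies $|\f-u_j|\le W_k/2\le r_j/2$.
Lemma~\ref{lem:learn} therefore supplies an estimator $H_j$ on $T(r_j)$
with
\begin{equation}\label{eq:H}
\E\exp\Big(\theta_j\big(|\f(x)-H_j(A^{t_j},x)|-r_j/2\big)\Big)\le2^{d/2},
\qquad x\in C .
\end{equation}

We define estimators $F_j$ on $T(r_j)$ recursively, starting from
$F_0=W/2$. Let $Q_j$ be the kernel of Lemma~\ref{lem:avg} for
$t=t_{j-1}$, and set
\begin{align*}
\bar F_j(A,x)&=\sum_{B\subset A}Q_j(A,B)F_{j-1}(B,x),\\
g_j&=\max\big\{-c_j,\ \min\{c_j,\ H_j-\bar F_j\}\big\},\\
F_j&=\bar F_j+g_j .
\end{align*}
All three are estimators on $T(r_j)$, since $T(r_{j-1})\subset T(r_j)$.
We claim that
\begin{equation}\label{eq:inv}
\E\exp\Big(\theta_j\big(|\f(x)-F_j(A^{t_j},x)|-r_j/2\big)\Big)\le Z,
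\qquad x\in C,\ j\ge0 .
\end{equation}

For $j=0$ this holds because $|\f-W/2|\le r_0/2$. Assume it for $j-1$,
fix $x\in C$, and suppress the arguments $(A^{t_j},x)$. Apply
Lemma~\ref{lem:avg} to
\[
G(B)=\theta_{j-1}\big(|\f(x)-F_{j-1}(B,x)|-r_{j-1}/2\big).
\]
By convexity of the absolute value, we get
\begin{equation}\label{eq:bar}
\E\exp\Big(\theta_j\big(|\f(x)-\bar F_j|-r_{j-1}/2\big)\Big)\le Z^b .
\end{equation}
Next, we have the pointwise bound
\begin{equation}\label{eq:clip}
|\f(x)-F_j|\le\max\big\{|\f(x)-H_j|,\ |\f(x)-\bar F_j|-c_j\big\}.
\end{equation}
Indeed, if no clipping occurs then $F_j=H_j$. Otherwise we may assume by
symmetry that $F_j=\bar F_j+c_j<H_j$. The left side of (\ref{eq:clip})
is then at most the first term if $\f(x)\le F_j$, and equals the second
term if $\f(x)>F_j$.

Bound the exponential of the maximum by the sum of the two exponentials.
By (\ref{eq:cj}), (\ref{eq:H}) and (\ref{eq:bar}), the left side of
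(\ref{eq:inv}) is at most
\[
2^{d/2}+e^{-\sigma}Z^b=\frac{Z}{m+1}+e^{-1/m}Z\le Z ,
\]
where we used $e^{-1/m}\le m/(m+1)$. This proves (\ref{eq:inv}).

Jensen's inequality now gives
$\E|\f(x)-F_j(A^{t_j},x)|\le r_j/2+\theta_j^{-1}\ln Z$, which tends to
$0$. By the first identity of Lemma~\ref{lem:avg},
\[
\E F_j(A^{t_j},x)=\E F_{j-1}(A^{t_{j-1}},x)+\E g_j(A^{t_j},x).
\]
Summing over $j$ yields (\ref{eq:decomp}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:decomp} with $C=\supp\k$ and
$m=\lceil\lambda\rceil$. Write $\psi(r)=\E\nrm{\k_{T_\lambda(r)}}_1$.
Since $g_j$ is an estimator on $T(r_j)$, we have
$|\iprod{\k}{g_j(A,\cdot)}|\le c_j\nrm{\k_{A\cap T(r_j)}}_1$, and hence
\[
|\iprod{\k}{\f}|\le\frac W2|\k_\emptyset|+\sum_{j\ge1}c_j\psi(r_j).
\]
The function $\psi$ is nonincreasing and $r_j/m=b(r_j-r_{j+1})$.
Therefore
\[
\sum_{j\ge1}c_j\psi(r_j)\le
b\Big(1+\frac{16\ln(eZ)}{\lambda}\Big)\cdot\frac12\int_0^W\psi(r)\,dr .
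\]
As $b\le1+1/\lambda\le2$ and $m+1\le3\lambda$, the factor in front is at
most
\[
1+\frac{1+32\ln(3e\lambda)+16d\ln2}{\lambda}\le1+\eps(d,\lambda).
\]
Together with (\ref{eq:l1}), this proves (\ref{eq:main}).

The first bound in (\ref{eq:reverse}) was noted after (\ref{eq:l1}). For
the second, let
\[
\f_0(x)=\int_0^W\P\big\{\k_{T_\lambda(r)}(x_{T_\lambda(r)})>0\big\}\,dr .
\]
Then $0\le\f_0\le W$ and $\iprod{\k}{\f_0}=\Psi_w^\lambda(\k)$. Changing
$x_i$ changes $\f_0(x)$ by at most
\[
\int_0^W\P\{i\in T_\lambda(r)\}\,dr
\le\int_0^{W_i}\min\{1,\lambda w_i/r\}\,dr\le w_iL(N,\lambda).
\]
Since $L(N,\lambda)\ge1$, the function $\f_0/L(N,\lambda)$ belongs to
$\Phi_{w,n}$. Thus $\Psi_w^\lambda(\k)\le L(N,\lambda)\phin{\k}$, and
the same argument applies to $-\k$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
In this section $\X=\{0,1\}$, identified with the field $\FF$. Our first
lower bound applies to each class separately. Together with
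Theorem~\ref{thm:main}, it shows that for $\lambda=1$ the best constant
in (\ref{eq:main}), over all weights and all $\k$ supported in a given
class, has the order of the VC dimension of that class.

\begin{thm}\label{thm:vc}
Let $C\subset\{0,1\}^n$ have VC dimension $k\ge10$, and let
$\lambda\ge1$. There are weights $w$ and a nonzero $\k$ supported in $C$
such that
\[
\phin{\k}\ge\frac{k}{300\lambda}\thn{\k}{\lambda}.
\]
\end{thm}

The second concerns all norms of $L_1$ type, meaning those of the form
$\nrm{J\k}_{L_1}$ with $J$ linear. By (\ref{eq:l1}) these include the
thinned norms. Taking $k=\lfloor d/2\rfloor$ and using
Lemma~\ref{lem:dim}, it shows that the loss in (\ref{eq:twosided}) has
the best possible order for unit weights and all $2\le d\le n$.

\begin{thm}\label{thm:lower}
Let $w_i\equiv1$ and let $1\le k\le n/2$ be an integer. Suppose that a
linear map $J$ from $K_n$ into an $L_1$ space satisfies
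\[
\phin{\k}\le\nrm{J\k}_{L_1}\le D\phin{\k}
\]
whenever $\k_\emptyset=0$ and $|\supp\k|\le4^k$. Then
$D\ge k\lfloor\log_2(n/k)\rfloor/8000$.
\end{thm}

Both proofs start from the coding construction of Khot and Naor
\cite{khotnaor}, which we recall in the next lemma. For
Theorem~\ref{thm:lower} we take its tensor square, so that the
contributions of different scales can be added. Write
$\partial_ug(a)=g(a)-g(a+u)$, let $|\xi|$ denote Hamming weight, and let
$\hat g(\xi)=\E_a\,g(a)(-1)^{\xi\cdot a}$ with $a$ uniform.

\begin{lem}\label{lem:code}
For each $k\ge1$ there are probability measures $\gamma^+,\gamma^-$ on
$\FF^k$ whose supports are at distance more than $k/10$, and whose
difference $\gamma$ has the following properties. First, $\gamma_A=0$
when $|A|\le k/10$. Second, every $g:\FF^k\to\RR$ satisfies
\begin{equation}\label{eq:poinc}
\E_a\Big|\sum_y\gamma(y)g(a+y)\Big|
\le\frac{10}{k}\sum_{l=1}^k\E_a|\partial_{e_l}g(a)| .
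\end{equation}
\end{lem}
\begin{proof}
The ball $\mathcal B=\{y:|y|\le k/10\}$ has fewer than $2^{k/2}$ points,
since the binary entropy of $1/10$ is less than $1/2$. Let $U$ be a
maximal subspace with $U\cap\mathcal B=\{0\}$. Maximality gives
$U+\mathcal B=\FF^k$, so $|U|>2^{k/2}$. Hence $V=U^\perp$ has fewer than
$2^{k/2}$ points, and there is some $z\notin V+\mathcal B$. Let
$\gamma^+$ and $\gamma^-$ be uniform on $V$ and $z+V$. Their supports
are separated as required. Both have uniform marginals on any set of at
most $k/10$ coordinates, because such a set supports no nonzero word of
$U$.

If $p$ is a $V$-invariant indicator function, then $\hat p$ is supported
in $U$, and so
\[
\E|\partial_zp|=\E|\partial_zp|^2\le4\sum_{\xi\ne0}\hat p(\xi)^2
\le\frac{40}{k}\sum_\xi|\xi|\hat p(\xi)^2
=\frac{10}{k}\sum_l\E|\partial_{e_l}p| .
\]
Integrating over level sets extends the inequality between the outer
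terms to all real $V$-invariant $p$. Apply it to
$p(a)=\sum_y\gamma^+(y)g(a+y)$ and use
$\E|\partial_{e_l}p|\le\E|\partial_{e_l}g|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Let $B$ be a set of $k$ coordinates on which $C$ realizes every pattern.
Choose one word of $C$ for each pattern, and let $\k$ be the image of
$\gamma$ under this choice. Put $w_i=1$ on $B$ and $w_i=\delta$
elsewhere. Testing against the distance from $x_B$ to $\supp\gamma^-$
gives $\phin{\k}\ge k/10$.

We always have $\nrm{\k_A}_1\le2$, and $\k_A=0$ if $A\subset B$ and
$|A|\le k/10$. Let $Y=|T_\lambda(r)\cap B|$. Then
$\E\,Y(Y-1)\le(k\lambda/r)^2$, while $Y>k/10\ge1$ implies
$Y(Y-1)\ge k^2/200$. By (\ref{eq:l1}) and Markov's inequality,
\[
\thn{\k}{\lambda}\le\int_0^\infty\min\{1,200\lambda^2/r^2\}\,dr
+\int_0^W\min\{1,n\lambda\delta/r\}\,dr .
\]
The first integral is $2\sqrt{200}\,\lambda<29\lambda$, and the second
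tends to $0$ with $\delta$. For small $\delta$ the sum is at most
$30\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r$ range over the numbers $1,2,4,\dots$ with $2kr\le n$; there are
$\lfloor\log_2(n/k)\rfloor$ of them. For each $r$, choose $x\in\FF^n$
uniformly. Independently, choose a uniformly random sequence
$u_1,\dots,u_k,v_1,\dots,v_k$ of vectors of weight $r$ with disjoint
supports. The map
\[
\iota(a,a')=x+\sum_la_lu_l+\sum_la'_lv_l
\]
multiplies Hamming distances by $r$. Let $\k^{(r)}$ be the image of
$\gamma\otimes\gamma$ under $\iota$. It has at most $4^k$ atoms. Its
positive and negative parts have mass $2$ each and lie more than $rk/10$
apart, so
\begin{equation}\label{eq:far}
\phin{\k^{(r)}}\ge rk/5 .
\end{equation}

Let $f:\FF^n\to\{0,1\}$. Apply (\ref{eq:poinc}) to $f\circ\iota$, first
in $a$ and then in $a'$, and average over $\iota$. Since $x$ is uniform
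and all pairs $(u_l,v_{l'})$ have the same law, we obtain
\[
\E|\langle\k^{(r)},f\rangle|\le100\,\E|\partial_{u_1}\partial_{v_1}f(x)| .
\]
The second difference is an integer, so its absolute value is at most
its square. Parseval's identity then gives
\[
\E|\langle\k^{(r)},f\rangle|
\le1600\sum_\xi\hat f(\xi)^2\,\P\{\xi\cdot u_1=\xi\cdot v_1=1\}.
\]
Identifying vectors with their supports, the last probability is at most
\[
\E\big[|\xi\cap u_1|\,|\xi\cap v_1|\big]
=r^2\frac{|\xi|(|\xi|-1)}{n(n-1)}\le\Big(\frac{r|\xi|}{n}\Big)^2 .
\]
For $\beta\ge0$, summing two geometric series gives
$\sum_rr^{-1}\min\{1,r^2\beta^2\}\le4\beta$. Consequently, with $i$
uniform in $[n]$,
\begin{equation}\label{eq:sob}
\sum_r\frac1r\,\E|\langle\k^{(r)},f\rangle|
\le6400\sum_\xi\frac{|\xi|}{n}\hat f(\xi)^2
=1600\,\E|f(x)-f(x+e_i)| .
\end{equation}
Each $\k^{(r)}$ has total mass zero. Integrating over level sets
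therefore extends the inequality between the outer terms of
(\ref{eq:sob}) to all real $f$. Apply it to
$f_\omega(y)=(J\delta_y)(\omega)$ and integrate over $\omega$:
\[
\sum_r\frac1r\,\E\nrm{J\k^{(r)}}_{L_1}
\le1600\,\E\nrm{J(\delta_x-\delta_{x+e_i})}_{L_1}\le1600D .
\]
By (\ref{eq:far}), each summand on the left is at least $k/5$.
\end{proof}

\section{Applications to transportation and concentration of measure}
For probability measures $\mu,\nu$ on $\X^n$, Kantorovich--Rubinstein
duality identifies $\phin{\mu-\nu}$ with the transportation distance
$\mathcal T_w(\mu,\nu)$. This is the least value of $\E\,d_w(X,Y)$ over
couplings of $\mu$ and $\nu$.

\begin{cor}\label{cor:embed}
For every $w\in(0,\infty)^n$ and $1\le d\le n$ there is a linear map
$J:K_n\to\ell_1$ such that
\[
\mathcal T_w(\mu,\nu)\le\nrm{J\mu-J\nu}_1
\le84\,d\ln(en/d)\,\mathcal T_w(\mu,\nu)
\]
for all $\mu,\nu$ with $\dim\supp(\mu-\nu)\le d$.
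\end{cor}
\begin{proof}
Order the coordinates so that $N\le n$. By (\ref{eq:l1}), the norm
$84\thn{\k}{d}$ has the form $\sum_Ap_A\nrm{\k_A}_1$, with coefficients
$p_A\ge0$ depending only on $w$ and $d$. Put $J\k=(p_A\k_A)_A$ and apply
Theorem~\ref{thm:main} with $\lambda=d$, noting that $1+\eps(d,d)\le84$
and $L(N,d)\le L(n,d)$.
\end{proof}

\begin{rem}
On the unweighted binary cube, consider differences $\mu-\nu$ with at
most $s$ atoms, where $4\le s\le2^n$. By Corollary~\ref{cor:embed} and
Theorem~\ref{thm:lower}, the least distortion of a linear map into $L_1$
on these differences has order $\log s\cdot\log(2n/\log_2s)$. The bound
of \cite{aik} is thus optimal among linear maps when
$\log s\le n^{1-c}$ for a fixed $c>0$.

For classes of VC dimension $d\ge2$, the order in
Corollary~\ref{cor:embed} cannot in general be improved even by
nonlinear maps fitted to the class. The grid $\{0,\dots,q\}^d$, written
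in unary with $n=qd$, is such a class. Gartland, Ostrovskii, Rabani and
Young \cite{gory} proved a lower bound of order $d\log(q+1)$ for it.
\end{rem}

We turn to martingale differences. Let $X$ have law $\P$ on $\X^n$. For
prefixes $yz,yz'\in\X^i$ of positive probability, with $z,z'\in\X$, let
\[
\k^{y,z,z'}=\mathcal L(X_i^n\mid X_1^i=yz)-\mathcal L(X_i^n\mid X_1^i=yz')
\]
be the difference of the conditional laws. For $j>i$, the mixing
coefficient $\bar\eta_{ij}$ of \cite{kont06,kontram} is the maximum of
$\frac12\Vert\k^{y,z,z'}_{\{j,\dots,n\}}\Vert_1$ over such prefixes. Let
$\Delta_n$ be the upper-triangular matrix with these entries and unit
diagonal. With maxima over the same prefixes, define
\begin{align*}
\rho_i(\lambda)&=\max\Vert\k^{y,z,z'}\Vert_{\Psi,w_i^n,\lambda},\\
R_i(f)&=\max\big|\E[f(X)\mid X_1^i=yz]-\E[f(X)\mid X_1^i=yz']\big| .
\end{align*}
Thus $R_i(f)$ bounds the conditional range of the $i$th martingale
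difference of $f(X)$.

\begin{thm}\label{thm:mart}
Let $d=\dim\supp\P$ and $\lambda\ge1$. For every $i$ we have
$\rho_i(\lambda)\le(\Delta_nw)_i$ and
\[
\frac{\rho_i(\lambda)}{L(N,\lambda)}\le\sup_fR_i(f)
\le\big(1+\eps(d,\lambda)\big)\rho_i(\lambda),
\]
where the supremum is over $1$-Lipschitz functions.
\end{thm}
\begin{proof}
Each $\k=\k^{y,z,z'}$ has total mass zero, so
$\nrm{\k}_{\Psi,w_i^n}\le w_i+\sum_{j>i}w_j\bar\eta_{ij}$. This gives the
first claim. The difference of conditional expectations in $R_i(f)$ is
$\iprod{\k}{f(y\,\cdot)}$. Up to additive constants, the sections
$f(y\,\cdot)$ of $1$-Lipschitz functions are exactly the elements of
$\Phi_{w_i^n,n-i+1}$. Hence
$\sup_fR_i(f)=\max\Vert\k^{y,z,z'}\Vert_{\Phi,w_i^n}$. The support of
$\k$ lies in a projection of $\supp\P$, so its dimension is at most $d$.
Deleting initial weights does not increase $N$. Now apply
Theorem~\ref{thm:main}.
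\end{proof}

\begin{cor}\label{cor:conc}
In the setting of Theorem~\ref{thm:mart}, every $1$-Lipschitz $f$ and
every $t>0$ satisfy
\[
\P\{|f-\E f|>t\}\le
2\exp\Big(-\frac{2t^2}{(1+\eps(d,\lambda))^2\sum_i\rho_i(\lambda)^2}\Big).
\]
\end{cor}
\begin{proof}
A martingale whose increments have conditional ranges at most $R_i$
deviates from its mean by more than $t$ with probability at most
$2\exp(-2t^2/\sum_iR_i^2)$ \cite{mcdiarmid}. Apply this to
$\E[f(X)\mid X_1^i]$ and use Theorem~\ref{thm:mart}.
\end{proof}

Letting $\lambda\to\infty$ recovers the concentration bound of
\cite{kont06}, with the better numerical constant already known from
\cite{cckr,kontrag}. Finite $\lambda$ is useful when the support has
small dimension; we claim no essential gain in concentration for
measures of full support.

\end{document}
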